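# The Fisher metric of a staged tree determines its model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staged tree models are curved exponential families. We ask how much of such a model can be recovered from its intrinsic geometry. For square-free trees, which cover all discrete Bayesian networks, we show that every isometry of Fisher metrics is a relabelling of outcomes. Together with the skewness tensor, the metric on any open subset already determines the model. We also show that the model is dually flat only if it is a regular exponential family. All three statements fail without square-freeness.

*MSC:* Primary 62B11; secondary 62H22, 53B12.

*Keywords:* Bayesian network, curved exponential family, dually flat manifold, Fisher metric, staged tree.

## 1 Introduction

Staged trees are graphical models for discrete processes whose independence structure may depend on the context (Collazo, Görgen and Smith, 2018). Görgen, Leonelli and Marigliano (2022) showed that their models are curved exponential families and gave a criterion for these to be regular. Being curved describes how a model sits inside the probability simplex. Fisher information, however, makes the model a Riemannian manifold in its own right. Can one tell from this manifold, without knowing the sample space, whether the family is curved, or even which family it is?

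We answer this question for square-free trees, in which no path visits a stage twice. This is the class for which Görgen and Smith (2018) study statistical equivalence. It contains all trees implemented in the package `stagedtrees` (Carli et al., 2022). We prove that 1. every isometry between two such models comes from a bijection of their outcomes, that 2. the same holds for isometries between open subsets which preserve the skewness tensor, and that 3. the intrinsic curvature of the exponential connection vanishes exactly for the regular families.

Relabellings always preserve the metric and the skewness tensor, and regular families are always dually flat (Amari and Nagaoka, 2000). The converses are false for general curved families. For instance, all one-dimensional models are dually flat, and any two of equal length are isometric. For a regular family, metric and skewness together determine the cumulant-generating function up to affine changes, so our second result is classical in that case; compare Tojo and Yoshino (2026). That argument does not apply to curved families or to the metric alone.

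For other graphical models, Geiger et al. (2001) classify the exponential families that occur. Sei, Aoki and Takemura (2009) and Draisma and Zwiernik (2017) determine symmetry groups of hierarchical and of Gaussian chain graph models. Their symmetries act on the sample space by definition, whereas here this is the conclusion. The closest work on intrinsic geometry is that of Rodríguez (2004, 2026), who compares binary Bayesian networks by their Fisher volumes and average scalar curvatures.

Our results settle when two such networks are isometric: their graphs must be Markov equivalent up to a renaming of nodes. They also show that a discrete Bayesian network is dually flat exactly when it has no v-structure. To our knowledge both facts are new.

## 2 Staged Trees

### 2.1 Square-free trees as statistical models

A *staged tree* is a finite rooted tree whose inner vertices are partitioned into *stages*. Each vertex in stage $s$ has $\kappa_s\ge2$ outgoing edges, labelled $(s,1),\dots,(s,\kappa_s)$. The *outcomes* are the root-to-leaf paths, and $\Omega$ is the set of outcomes. Let $\alpha_{sj}(x)$ count the edges of $x\in\Omega$ with label $(s,j)$, and put $\alpha_s=\sum_j\alpha_{sj}$.

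A parameter $\theta$ assigns a probability vector $\theta_s$ to each stage and defines the distribution
$$p_\theta(x)=\prod_{s,j}\theta_{sj}^{\alpha_{sj}(x)}.$$
The strictly positive parameters form a convex set $\Theta$ of dimension $d=\sum_s(\kappa_s-1)$. The *model* is $M=\{p_\theta\mid\theta\in\Theta\}$. Its closure is $\overline M=\{p_\theta\mid\theta\in\overline\Theta\}$, and $\partial M=\overline M\setminus M$ consists of the members of $\overline M$ that vanish at some outcome. We allow the one-vertex tree, for which $d=0$.

The tree is *square-free* if $\alpha_s\le1$ for all $s$. **We assume this throughout, except in Example 2.** Then $\alpha_s$ and $\alpha_{sj}$ are the indicators of events $E_s$ and $E_{sj}$, and $E_s$ is the disjoint union of the non-empty sets $E_{s1},\dots,E_{s\kappa_s}$. We write $m_s(\theta)=p_\theta(E_s)$ for the probability of visiting stage $s$.

**Lemma 1.** *The following hold on $\overline\Theta$.*

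1. *The distribution $p_\theta$ is affine in each $\theta_s$. The function $m_s$ does not depend on $\theta_s$, and $p_\theta(E_{sj})=m_s\theta_{sj}$.*
2. *Every point mass $\delta_x$, $x\in\Omega$, lies in $\overline M$.*
3. *We have $p_\theta=p_{\theta'}$ if and only if $\theta_s=\theta'_s$ for all $s$ with $m_s(\theta)>0$.*

*Proof.* Affinity is immediate from square-freeness. Draw independent variables $\xi_s$ with laws $\theta_s$ and walk down from the root, leaving any vertex of stage $s$ along the edge $(s,\xi_s)$. No variable is used twice, so the resulting path has law $p_\theta$. Whether the walk reaches stage $s$ is decided without looking at $\xi_s$, and $E_{sj}=E_s\cap\{\xi_s=j\}$. This gives (1).

For (2), give probability one to every label on $x$.

In (3), necessity follows from (1). Conversely, outcomes in the support of $p_\theta$ only visit stages with $m_s(\theta)>0$. They therefore have the same probabilities under $\theta'$, and these sum to one. ∎

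In particular $\theta_{sj}=p_\theta(E_{sj})/p_\theta(E_s)$ on $\Theta$, so we may identify $M$ with $\Theta$ as an analytic manifold. A map $M\to M'$ between two models is a *relabelling* if it is surjective and of the form $p\mapsto p\circ\sigma^{-1}$ for a bijection $\sigma:\Omega\to\Omega'$.

### 2.2 Square-free trees as Riemannian manifolds

Put $\ell=\log p_\theta$. The *score* of a tangent vector $A$ is the random variable $A\ell$. The *Fisher metric* and the *skewness tensor* are
$$g(A,B)=\mathbb E[(A\ell)(B\ell)],\qquad C(A,B,Z)=\mathbb E[(A\ell)(B\ell)(Z\ell)].$$
A tangent vector *belongs to stage $s$* if it moves only $\theta_s$. The scores of such vectors are the functions $\sum_jh_j\alpha_{sj}$ with $\sum_j\theta_{sj}h_j=0$.

Taking the expected negative Hessian of $\ell$ and using Lemma 1 gives the block form familiar from Bayesian networks (e.g. Rodríguez, 2004):
$$g=\sum_sm_s\,g_s,\qquad g_s=\sum_j\frac{d\theta_{sj}^2}{\theta_{sj}}.$$
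The entrywise square roots $u_s=\sqrt{\theta_s}$ identify $\overline\Theta$ with a product $K$ of closed orthants of unit spheres. The unit vector $\sqrt{p_\theta}\in\mathbb R^\Omega$ is a polynomial in $u$, and
$$\tfrac14\,g=\bigl|d\sqrt{p_\theta}\bigr|^2=\sum_sm_s\,|du_s|^2.\tag{1}$$

We measure lengths with $g/4$ and write $\rho$ for the resulting distance on $M$. An *isometry* is a bijection preserving $\rho$. Every diffeomorphism preserving $g$ is an isometry. The form (1) is smooth on all of $K$, but it degenerates wherever some $m_s$ vanishes.

**Lemma 2.** *The metric completion of $(M,\rho)$ is $\overline M$ with its usual topology. For all $p,q\in\overline M$,*
$$\rho(p,q)\ge\arccos\langle\sqrt p,\sqrt q\rangle.\tag{2}$$
*If $\theta,\theta'\in\overline\Theta$ differ only in stage $s$, then*
$$\rho(p_\theta,p_{\theta'})\le\sqrt{m_s(\theta)}\,\arccos\langle u_s,u_s'\rangle.\tag{3}$$

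*Proof.* Define a pseudo-distance on $K$ as the infimum of the lengths, under (1), of piecewise smooth paths. It satisfies (2) because $u\mapsto\sqrt{p_\theta}$ preserves lengths. It satisfies (3) because $m_s$ stays constant when $u_s$ moves to $u'_s$ along a great circle.

By Lemma 1(3), the fibres of $K\to\overline M$ are products of orthants and points. Paths within a fibre have length zero. Hence the pseudo-distance descends to a metric $\bar\rho$ on $\overline M$. Since $m_s\le1$, the map $K\to(\overline M,\bar\rho)$ is continuous, so this metric space is compact. By (2), the identity map to $\overline M$ with its usual topology is continuous, and is thus a homeomorphism.

Finally, replacing each $u_s$ by $(u_s+\varepsilon\mathbf 1)/|u_s+\varepsilon\mathbf 1|$ pushes any path into the interior of $K$. Its length and endpoints converge to the original ones as $\varepsilon\to0$. So $\bar\rho$ restricts to $\rho$ on the dense subset $M$. ∎

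## 3 Staged tree models are determined by their geometry

### 3.1 The boundary of the model

To recover the outcomes from the metric, we need to locate the point masses in $\overline M$. We first locate the largest pieces of $\partial M$.

Call a label $(s,j)$ *exposed* if there is no stage $t$ with $E_t\subseteq E_{sj}$. In words, every stage can still be reached after the edges with this label are removed. For an exposed label we define the *facet*
$$F_{sj}=\{p_\theta\mid\theta_{sj}=0\text{ and all other entries of }\theta\text{ are positive}\}.$$

**Lemma 3.** *The facet $F_{sj}$ is the model of a square-free staged tree with outcome set $\Omega\setminus E_{sj}$ and dimension $d-1$. If $d\ge1$, then every $x\in\Omega$ is an outcome of some facet.*

*Proof.* Delete all edges labelled $(s,j)$ together with the subtrees below them. If $\kappa_s=2$, also contract the remaining edges out of stage $s$. Every other stage survives and keeps all its labels. This proves the first claim.

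For the second, choose among the labels not on $x$ a label $(s,j)$ for which $E_{sj}$ is minimal under inclusion. If $E_t\subseteq E_{sj}$, then $E_{t1}$ is a strictly smaller set which does not contain $x$. So $(s,j)$ is exposed. ∎

Call $q\in\partial M$ a *foot point* if $\rho(p,q)=\rho(p,\partial M)$ for some $p\in M$. By Lemma 2, this notion depends only on the metric space $M$.

**Proposition 1.** *The facets are the connected components of the set of foot points. The $\rho$-length of a curve in a facet equals its length in that facet's own Fisher distance.*

*Proof.* Let $(s,j)$ be exposed. The set
$$M\cup F_{sj}=\{p\in\overline M\mid p(E_{tk})>0\text{ for all }(t,k)\ne(s,j)\}$$
is open in $\overline M$. On it all $m_t$ are positive, so $u$ is a continuous function of $p$ and (1) is positive definite. It is therefore a smooth Riemannian manifold with boundary $F_{sj}$. Its distance agrees locally with $\rho$, since paths leaving a fixed neighbourhood have length bounded away from zero.

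This gives the statement about lengths. It also shows that each $q\in F_{sj}$ is a foot point: take $p$ a short way along the inward normal geodesic from $q$. The facets are disjoint, connected and open in $\partial M$. It remains to prove that every foot point lies in one of them.

Let $q$ be a foot point of $p_0\in M$. As $\overline M$ is a compact length space, it contains a shortest path from $p_0$ to $q$. All points of this path other than $q$ lie in $M$ and have $q$ as a nearest boundary point. Let $p=p_\theta$ be such a point, and let $N\ne\emptyset$ be the set of outcomes at which $q$ vanishes.

By Cauchy–Schwarz, $\langle\sqrt p,\sqrt q\rangle\le\sqrt{1-p(N)}$, so (2) gives $\rho(p,q)\ge\sqrt{p(N)}$. On the other hand, we reach $\partial M$ from $p$ by setting any $\theta_{sj}$ to zero and renormalizing $\theta_s$. Thus (3) yields
$$\sqrt{p(N)}\le\sqrt{m_s(\theta)}\,\arcsin\sqrt{\theta_{sj}}\qquad\text{for every label }(s,j).\tag{4}$$
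We exclude two cases.

*Case 1: $q(E_t)=0$ for some stage $t$.* Then $m_t(\theta)\le p(N)$. Choose $k$ with $\theta_{tk}\le1/2$. Now (4) gives $\sqrt{p(N)}\le\frac\pi4\sqrt{p(N)}$, which is false because $p(N)>0$.

So $q$ has a unique parameter. As $p\to q$ along the path, $\theta$ converges to this parameter and all $m_t(\theta)$ stay bounded away from zero.

*Case 2: two distinct labels $(s,j)$ and $(t,k)$ have parameter zero at $q$.* Then $E_{sj}\cup E_{tk}\subseteq N$. Put $\mu=\min\{m_s\theta_{sj},\,m_t\theta_{tk}\}>0$ and let $p\to q$. By (4), $p(N)\le(1+o(1))\mu$.

If $s=t$, the events $E_{sj}$ and $E_{tk}$ are disjoint. Otherwise their intersection requires $\xi_s=j$ and $\xi_t=k$, so it has probability at most $\theta_{sj}\theta_{tk}=o(\mu)$. Either way $p(N)\ge(2-o(1))\mu$, a contradiction.

Hence exactly one label has parameter zero at $q$. By Case 1 it is exposed, so $q$ lies in its facet. ∎

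### 3.2 Isometries

The next result shows that once the point masses are in position, the rest of the model cannot be moved without stretching it.

**Proposition 2.** *Let $f$ map $\overline M$ into the unit sphere of a Euclidean space, with $\arccos\langle f(p),f(q)\rangle\le\rho(p,q)$ for all $p,q$. If the vectors $f(\delta_x)$ are pairwise orthogonal, then*
$$f(p)=\sum_{x\in\Omega}\sqrt{p(x)}\,f(\delta_x)\qquad\text{for all }p\in\overline M.\tag{5}$$

*Proof.* Fix $\theta\in\overline\Theta$. For a vertex $v$, modify $\theta$ by giving probability one to every label on the path from the root to $v$, leaving the other stages unchanged. Square-freeness makes this possible. Let $p^v$ be the resulting distribution. It is a point mass if $v$ is a leaf, and it is $p_\theta$ if $v$ is the root. We prove (5) for all $p^v$ by induction from the leaves.

Let $v$ lie in stage $s$ and have children $v_1,\dots,v_{\kappa_s}$. Stage $s$ does not occur above $v$, so affinity in $\theta_s$ gives
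$$p^v=\sum_j\theta_{sj}\,p^{v_j}.$$
The $p^{v_j}$ have disjoint supports. By induction the vectors $f(p^{v_j})$ are therefore orthonormal, and the right-hand side of (5) at $p^v$ is the unit vector $w=\sum_j\sqrt{\theta_{sj}}\,f(p^{v_j})$.

The parameters defining $p^v$ and $p^{v_j}$ differ only in stage $s$, so $\rho(p^v,p^{v_j})\le\arccos\sqrt{\theta_{sj}}$ by (3). Hence $\langle f(p^v),f(p^{v_j})\rangle\ge\sqrt{\theta_{sj}}$. Summing gives $\langle f(p^v),w\rangle\ge\sum_j\theta_{sj}=1$, and thus $f(p^v)=w$. ∎

**Theorem 1.** *Every isometry between the models of two square-free staged trees is a relabelling.*

*Proof.* Let $\varphi:M\to M'$ be an isometry. The two manifolds are homeomorphic and so have the same dimension $d$. We use induction on $d$. For $d=0$ both trees have a single outcome.

Let $d\ge1$. By Lemma 2, $\varphi$ extends to an isometry $\overline M\to\overline{M'}$ which takes $\partial M$ onto $\partial M'$. It takes foot points onto foot points. By Proposition 1 it maps each facet $F$ onto a facet $F'$ and preserves the lengths of curves in these. So it is an isometry for the Fisher distances of $F$ and $F'$.

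By Lemma 3 and the induction hypothesis, $\varphi|_F$ is a relabelling. By continuity, $\varphi(\delta_x)$ is then a point mass for every outcome $x$ of $F$. By Lemma 3 this covers all $x\in\Omega$.

The same argument applies to $\varphi^{-1}$, so there is a bijection $\sigma:\Omega\to\Omega'$ with $\varphi(\delta_x)=\delta_{\sigma(x)}$. By (2) for $M'$, the map $f(p)=\sqrt{\varphi(p)}$ satisfies the assumptions of Proposition 2. Equation (5) now reads $\varphi(p)=p\circ\sigma^{-1}$. ∎

Thus the abstract Riemannian manifold determines the number of outcomes, the statistical equivalence class of the tree, and whether the family is regular. Its isometry group is the finite group of permutations of $\Omega$ which preserve the model.

Theorem 1 does not hold for isometries between open subsets. A saturated model is an orthant of a sphere, and small pieces of it can be rotated. The skewness tensor removes this freedom.

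**Theorem 2.** *Let $M$ and $M'$ be models of square-free staged trees, and let $U\subseteq M$ and $U'\subseteq M'$ be non-empty connected open sets. Every diffeomorphism $\varphi:U\to U'$ which preserves $g$ and $C$ is the restriction of a relabelling $M\to M'$.*

*Proof.* We adapt the classical continuation of analytic isometries (Kobayashi and Nomizu, 1963, Chapter VI). That argument requires completeness, which fails here. We use the growth of $C$ near the boundary instead.

Let $A$ be the tangent vector with score $\alpha_{sj}-\theta_{sj}\alpha_s$. Then
$$g(A,A)=m_s\theta_{sj}(1-\theta_{sj}),\qquad C(A,A,A)=(1-2\theta_{sj})\,g(A,A).$$
So the squared norm $c$ of $C$ with respect to $g$ satisfies
$$c\ \ge\ \frac{C(A,A,A)^2}{g(A,A)^3}\ \ge\ \frac{(1-2\theta_{sj})^2}{\theta_{sj}}$$
for every label. Hence the sublevel sets of $c$ are compact, and likewise on $M'$.

The metrics are analytic and $\varphi$ is linear in normal coordinates, so $\varphi$ is analytic. Let $\gamma:[0,1]\to M$ be a path starting in $U$. Suppose that $\varphi$ has analytic continuations $\varphi_\tau$ near $\gamma(\tau)$ for all $\tau<\tau_0$. These preserve $g$ and $C$ by the identity theorem, so they preserve $c$. The points $\varphi_\tau(\gamma(\tau))$ thus lie in a compact subset of $M'$.

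Choose $\varepsilon>0$ smaller than the injectivity radius at all points of this subset and of $\gamma$. The formula $\exp\circ\,d\varphi_\tau\circ\exp^{-1}$ extends $\varphi_\tau$ analytically to the $\varepsilon$-ball around $\gamma(\tau)$. For $\tau$ close to $\tau_0$, this continues $\varphi$ through $\tau_0$.

So $\varphi$ can be continued along every path. As $M$ is simply connected, $\varphi$ extends to an analytic map $M\to M'$ which preserves $g$. In the same way $\varphi^{-1}$ extends to $M'$. The two extensions are inverse to each other by the identity theorem, and Theorem 1 applies. ∎

Both $g$ and $C$ can be obtained by differentiating the Kullback–Leibler divergence on the diagonal (Eguchi, 1983). By Theorem 2, the divergences between the distributions in any open set therefore determine the whole model up to relabelling.

### 3.3 Dually flat families

We now show how regularity can be read from the local geometry. The *exponential connection* $\nabla$ of $M$ is defined by
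$$g(\nabla_AB,Z)=\mathbb E[(AB\ell)(Z\ell)].$$
Let $R$ be its curvature tensor. The curvature $R^*$ of the dual connection satisfies $g(R^*(A,B)Z,W)=-g(R(A,B)W,Z)$. The model is *dually flat* if $R=0$. The weaker condition $R=R^*$ is called *conjugate symmetry* (Lauritzen, 1987).

Let $V\subseteq\mathbb R^\Omega$ be the span of the constants and the $\alpha_{sj}$. It contains the $(d+1)$-dimensional space $S_\theta$ spanned by the constants and the scores. Let $\nu_s$ be the residual of $\alpha_s$ after orthogonal projection onto $S_\theta$ in $L^2(p_\theta)$. Since $\alpha_{sj}-\theta_{sj}\alpha_s$ is a score, the $\nu_s$ span the orthogonal complement $L_\theta$ of $S_\theta$ in $V$.

For vector fields $A,B$ put
$$H_s(A,B)=\sum_x\nu_s(x)\,(ABp_\theta)(x).$$
This is a symmetric tensor because $\sum_x\nu_s(x)(Bp_\theta)(x)=0$ for all $B$. Differentiating this identity and $\mathbb E\nu_s=0$ gives
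$$\mathbb E[(A\nu_s)(B\ell)]=-H_s(A,B),\qquad\mathbb E[A\nu_s]=0.\tag{6}$$
The Gauss equation for statistical submanifolds (Vos, 1989) takes the following form.

**Proposition 3.** *The curvature of a square-free staged tree model is given by*
$$g(R(A,B)Z,W)=\sum_s\bigl(g_s(A,Z)H_s(B,W)-g_s(B,Z)H_s(A,W)\bigr).\tag{7}$$

*Proof.* Let $A,B,Z,W$ be coordinate fields for the log-odds $\log(\theta_{sj}/\theta_{s\kappa_s})$, $j<\kappa_s$. In these coordinates $BZ\ell=-\sum_sg_s(B,Z)\alpha_s$. Its orthogonal decomposition is therefore
$$BZ\ell=(\nabla_BZ)\ell-g(B,Z)-\sum_sg_s(B,Z)\,\nu_s.$$
Differentiate along $A$, multiply by $W\ell$ and take expectations. By (6),
$$\mathbb E[(ABZ\ell)(W\ell)]=g(\nabla_A\nabla_BZ,W)+\sum_sg_s(B,Z)H_s(A,W).$$
The left-hand side is symmetric in $A$ and $B$. Exchanging them and subtracting yields (7). ∎

**Example 1.** Consider the collider $X_1\to X_3\leftarrow X_2$ on binary variables, with $a=P(X_1=1)$ and $b=P(X_2=1)$. Let $s$ be the stage of $X_3$ given $X_1=X_2=1$, with success probability $z$. Then $\alpha_s=X_1X_2$, so $\nu_s=(X_1-a)(X_2-b)$ and $H_s(\partial_a,\partial_b)=1$. Equation (7) gives
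$$g(R(\partial_a,\partial_z)\partial_z,\partial_b)=-\frac1{z(1-z)}.$$
The curvature is non-zero at every point.

**Theorem 3.** *For the model $M$ of a square-free staged tree, the following are equivalent:*

1. *$M$ is a regular exponential family;*
2. *$M$ is dually flat;*
3. *some non-empty open subset of $M$ is conjugate symmetric.*

*Proof.* In the natural parameters of a regular family, the second derivatives of $\ell$ are not random, so the Christoffel symbols of $\nabla$ vanish. Thus (1) implies (2), and clearly (2) implies (3).

Assume (3) on a connected open set $U$. There $g(R(A,B)Z,Z)=0$ for all $A,B,Z$. We first show that every $H_s$ vanishes on $U$.

Since $p_\theta$ is affine in each $\theta_t$, we have $H_s(A,Z)=0$ whenever $A$ and $Z$ belong to the same stage. Now let $A$ belong to a stage $t\ne s$, and let $B\ne0$ belong to $s$. For all $Z$ with no component in stage $t$, equation (7) gives
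$$g_s(B,Z)\,H_s(A,Z)=0.$$
The first factor is a non-zero linear form on this space of vectors $Z$, so the second vanishes on it. Hence $H_s(A,\cdot)=0$. By symmetry only pairs of vectors belonging to $s$ remain, and these were treated above.

By (6), every derivative $A\nu_s$ is now orthogonal to $S_\theta$. It lies in the fixed space $V$, and so it lies in $L_\theta$. The spaces $L_\theta$ thus form a smooth family of constant dimension whose sections are closed under differentiation. Such a family is constant on $U$, say $L_\theta=L$.

For $f\in L$, the polynomial $\theta\mapsto\mathbb E_\theta f$ vanishes on $U$ and hence on $\overline\Theta$. Evaluating it at the point masses gives $f=0$. So $\dim V=d+1$.

The positive distributions $p$ with $\log p\in V$ therefore form a connected regular exponential family of dimension $d$ which contains $M$. The model is open in this family because the dimensions agree. It is closed in it because $\partial M$ contains no positive distribution. Hence the two coincide. ∎

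None of the three theorems extends to arbitrary staged trees, in any positive dimension.

**Example 2.** Let $\theta$ be the law of a die with $\kappa\ge2$ faces. We compare two trees with a single stage.

In the first, the die is rolled three times. This is a regular family with $\kappa^3$ outcomes.

In the second, the die is first rolled twice. We stop after the result $(1,2)$, roll twice more after $(2,1)$, and roll once more otherwise. This tree has $\kappa^3+(\kappa-1)^2$ outcomes. The results $(1,2)$ and $(2,1)$ are equally likely, so the expected number of rolls is again three.

In both trees the number $\alpha_j$ of occurrences of face $j$ has mean $3\theta_j$. Both models therefore have Kullback–Leibler divergence $3\sum_j\theta_j\log(\theta_j/\theta'_j)$. So they have the same $g$ and $C$ and both are dually flat, although neither is a relabelling of the other.

The second model is not regular. Indeed, suppose $\sum_jh_j\alpha_j$ equals a constant $h$. The outcomes $(j,j,j)$ give $h_j=h/3$, and the outcome $(1,2)$ then gives $h=0$. So the smallest exponential family containing this $(\kappa-1)$-dimensional model has dimension $\kappa$.

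One question about square-free trees remains open. We do not know whether an isometry between open subsets, with no condition on $C$, forces the existence of some relabelling between the models.

We close with Bayesian networks. The model of a directed acyclic graph $G$ is that of a square-free tree with one stage for each node $i$ and each configuration of its parents $\mathrm{pa}(i)$. We call $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$ the *family* of $i$. A relabelling may permute joint states without respecting the variables, so recovering the graph takes one further step.

**Corollary 1.**

1. *Let all variables in two Bayesian networks have the same number $r\ge2$ of states. The two models are isometric if and only if their graphs are Markov equivalent after a renaming of nodes.*
2. *A Bayesian network whose variables have $r_i\ge2$ states is dually flat if and only if its graph has no v-structure.*

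*Proof.* In (1), sufficiency is clear. Conversely, let the models of $G$ and $G'$ be isometric. Theorem 1 provides a relabelling $\sigma$, so both graphs have the same number $k$ of nodes. For a set $I$ of nodes put
$$w_G(I)=\#\{i\mid\mathrm{fa}(i)=I\}-\#\{i\mid\mathrm{pa}(i)=I\}.$$
Up to sign and a summand that does not depend on $G$, this is the standard imset. Two graphs on the same nodes are Markov equivalent if and only if their standard imsets agree (Studený, 2005, Section 7.2).

Fix a joint state $x$, and let $[x]_I$ be the set of joint states that agree with $x$ on $I$. For a positive table of counts $n$, the unique maximum likelihood estimate of the probability of $x$ is $\prod_I n([x]_I)^{w_G(I)}$. Maximum likelihood estimation commutes with relabelling, so
$$\prod_I n([x]_I)^{w_G(I)}=\prod_{I'}n\bigl(\sigma^{-1}[\sigma(x)]_{I'}\bigr)^{w_{G'}(I')}$$
as rational functions of $n$.

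Distinct non-empty events give non-proportional linear forms. By unique factorization there is thus a bijection $I\mapsto I'$ between the supports of $w_G$ and $w_{G'}$ such that $w_G(I)=w_{G'}(I')$ and $\sigma([x]_I)=[\sigma(x)]_{I'}$.

The set $[x]_{I_1}\cap\dots\cap[x]_{I_l}$ has $r^{k-|I_1\cup\dots\cup I_l|}$ elements. Hence the bijection preserves the sizes of all unions. By inclusion–exclusion, corresponding cells in the Venn diagrams of the two set systems have equal sizes. So some renaming of nodes takes every $I$ to $I'$, and after it $w_G=w_{G'}$.

For (2), the proof of Theorem 3 shows that dual flatness is equivalent to $\dim V=d+1$. Here $V$ is the sum of the spaces of functions of $x_{\mathrm{fa}(i)}$. Its dimension is the sum of $\prod_{i\in I}(r_i-1)$ over all sets $I$ contained in some family. The number $d+1$ is the same sum, restricted to the empty set and to those $I$ that lie in the family of their own last element in a topological order. The two sums agree exactly when any two parents of a node are adjacent. ∎
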